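\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\E{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\mA{\mathcal{A}}
\newcommand\mD{\mathcal{D}}
\newcommand\mE{\mathcal{E}}
\newcommand\mF{\mathcal{F}}
\newcommand\mL{\mathcal{L}}
\newcommand\mO{\mathcal{O}}
\newcommand\mT{\mathcal{T}}
\newcommand\eps{\varepsilon}
\newcommand\la{\lambda}
\newcommand\one{\mathbf{1}}

\begin{document}

\title{Reinsurance Against Drawdown in the Scaled Cram\'er-Lundberg Model:\\ Optimality Beyond the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
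\medskip

We study per-loss reinsurance, priced by the mean-variance principle, that minimizes the probability of drawdown in the scaled Cram\'er-Lundberg model. Azcue et al.\ \cite{ALMY} showed, for a class of light-tailed claims, that the strategy that is optimal in the diffusion limit is $\mO(n^{-1/2})$-optimal. We prove that no constant retention achieves a better uniform rate, and we construct strategies that do. A modification near the drawdown level, read from one equation that does not involve $n$, is $\mO(n^{-1}\ln^2 n)$-optimal for every light-tailed claim distribution, and $\mO(n^{-(\nu-2)/(\nu-1)})$-optimal for tails of order $y^{-\nu}$ with $\nu>3$. For continuous claims with matching lower tail bounds, these rates are the exact orders of the second term in the loss of the diffusion strategy. Finally, for every claim distribution with finite variance, policy improvement converges at a geometric rate that does not depend on $n$, so $\mO(\ln n)$ steps give any polynomial order of optimality.

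\section{Introduction}

An insurer suffers a drawdown when its surplus falls below a fixed fraction $\alpha\in[0,1)$ of the highest level it has reached; ruin is the case $\alpha=0$. Reinsurance can make this event less likely. In the compound Poisson model, the best treaty has no closed form, so one looks for simpler strategies whose loss can be bounded.

For the diffusion approximation, Han et al.\ \cite{HLY} minimize the probability of drawdown explicitly under the mean-variance premium principle. For the classical model, Schmidli \cite{S2002} and Hipp and Vogt \cite{HV} minimize the probability of ruin by solving the Hamilton-Jacobi-Bellman (HJB) equation forward from zero surplus. To connect the two models, one multiplies the claim rate by $n$ and divides the claims by $\sqrt n$. The ruin probabilities then converge at the rate $\mO(n^{-1/2})$; see Cohen and Young \cite{CY} without reinsurance and Liang et al.\ \cite{LLY} with it. The work closest to ours is Azcue et al.\ \cite{ALMY}. Let $\psi_n$ be the minimum probability of drawdown in the scaled model, and let $\psi_{D,n}$ be the probability of drawdown in that model under the diffusion-optimal retention. Their main result, Theorem 4.3, states that
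\begin{equation}\label{eq:old}
\sup\,(\psi_{D,n}-\psi_n)=\mO(n^{-1/2})
\end{equation}
if the claim size $Y$ satisfies $\sup_{d\ge0}\E(e^{t(Y-d)}\mid Y>d)<\infty$ for some $t>0$.

Higher-order results are known in two neighboring settings. Without control, Siegmund \cite{Sieg} corrects the diffusion approximation for skewness and overshoot, Blanchet and Glynn \cite{BG} obtain complete expansions, and Cohen and Young \cite{CY} expand in powers of $n^{-1/2}$ to all orders for exponential claims. With control, Abeille et al.\ \cite{ABC} construct correction terms for pure-jump problems on a finite horizon. Their state space has no boundary, so overshoot plays no role. In our problem, the insurer controls the overshoot, and this is what limits the rate in \eqref{eq:old}.

We improve \eqref{eq:old} in the same model and against the same class of admissible strategies. Our strategy keeps the diffusion-optimal retention except within a distance $L/\sqrt n$ of the drawdown level. There, it uses a retention read from a one-dimensional equation that involves neither $n$ nor $\alpha$. By Theorem \ref{thm:main}, its probability of drawdown exceeds $\psi_n$, uniformly, by at most a constant times
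\[
\frac{\ln n}{n}\ \text{ for exponential claims},\qquad
\frac{\ln^2 n}{n}\ \text{ for all light tails},\qquad
n^{-\frac{\nu-2}{\nu-1}}\ \text{ for tails }\mO(y^{-\nu}),\ \nu>3 .
\]
Each step of policy improvement multiplies these bounds by a factor $q<1$ that is independent of $n$, and this contraction needs only $\E Y^2<\infty$. In contrast, every constant retention loses at least a constant times $n^{-1/2}$. We also find the order of the second term of $\psi_{D,n}-\psi_n$. For exponential claims, it is an explicit negative multiple of $n^{-1}\ln^2n$, so there is no expansion in powers of $n^{-1/2}$. The price of the better rates is that our strategies depend on the surplus and are generally not in closed form.

In Section \ref{sec:model}, we set up the model, reduce it to one dimension, and prove a comparison theorem. In Section \ref{sec:layer}, we analyze the equation that governs the surplus near the drawdown level. In Section \ref{sec:improve}, we construct the strategies and prove the main result.

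\section{Scaled risk model and its scale functions}\label{sec:model}

\subsection{Risk model and the probability of drawdown}

Let $Y>0$ have distribution function $F_Y$, survival function $S_Y$, and stop-loss transform $\Pi(y)=\E(Y-y)^+$. We always assume $\E Y^2<\infty$. Fix $\la>0$, risk loadings $\theta,\eta\ge0$, and a premium rate $c>\la\E Y$ such that
\[
\kappa:=(1+\theta)\la\E Y+\tfrac\eta2\la\E Y^2-c>0 .
\]
For $n\ge1$, put $\eps=n^{-1/2}$. In the scaled model of \cite{ALMY}, independent claims distributed as $\eps Y$ arrive according to a Poisson process $N$ of rate $n\la$. The premium rate is $c+(\sqrt n-1)\la\E Y$, and the reinsurer's loadings are $\eps\theta$ and $\eta$.

A retention function is a Borel function $R$ with $0\le R(y)\le y$; of a claim $\eps y$, the insurer pays $\eps R(y)$. We also write $R$ for $R(Y)$. Define
\[
\mu(R)=\frac c\la-\E Y-\E\Big[\theta(Y-R)+\frac\eta2(Y-R)^2\Big]
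=\E\Big[(\theta+\eta Y)R-\frac\eta2R^2\Big]-\frac\kappa\la
\]
and $p_n(R)=\E R+\eps\mu(R)$. Net of the reinsurance premium, the surplus and its maximum follow
\[
dX_t=\la\sqrt n\,p_n(R_t)\,dt-\eps R_t\,dN_t,\qquad X_0=x,\qquad M_t=m\vee\sup_{s\le t}X_s .
\]
Let $Z_t=\sqrt n\,(X_t-\alpha M_t)$. Drawdown occurs at $\tau_\alpha=\inf\{t\ge0:Z_t<0\}$.

\begin{defin}
Let $\mA$ be the set of retention functions that satisfy the net-profit condition $\mu(R)>0$. As in \cite{ALMY}, a strategy $\{R_t\}$ is \emph{admissible} if it is predictable, jointly measurable, and $\mA$-valued. A \emph{rule} is a family $\pi=(R_z)_{z\ge0}$ in $\mA$ such that $(z,y)\mapsto R_z(y)$ is Borel. It defines the admissible strategy that uses $R_{Z_{t-}}$ at time $t\le\tau_\alpha$.
\end{defin}

On $\mD=\{(x,m)\in\mathbb R_+^2:\alpha m\le x\le m\}$, let $\psi_n(x,m)$ be the infimum of $\pr(\tau_\alpha<\infty)$ over all admissible strategies, and let $\psi_n^\pi(x,m)$ be this probability under the rule $\pi$.

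We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. Unless we say otherwise, constants depend only on $\la,c,\theta,\eta,\alpha$, $F_Y$, and the exponents fixed in Section \ref{sec:layer}. Let $\mF$ be the class of functions that vanish on $(-\infty,0)$ and are locally Lipschitz on $[0,\infty)$; a jump at $0$ is allowed. Define
\[
\mL_n^Rf(z)=p_n(R)f'(z)+\E f(z-R)-f(z),\qquad w(z)=(1+z)\wedge\eps^{-1}.
\]
We allow $n=\infty$ in $\mL_n^R$, with $p_\infty(R)=\E R$. Put $J_Rf(t)=\int_0^\infty(f(t)-f(t-u))\pr(R>u)\,du$. If $f$ is Lipschitz on $[t,T]$ and bounded on $(-\infty,T]$, then Fubini's theorem gives
\begin{equation}\label{eq:J}
\int_t^T\mL_n^Rf(z)\,dz=\eps\mu(R)\big(f(T)-f(t)\big)+J_Rf(T)-J_Rf(t).
\end{equation}

\begin{lemma}\label{lem:A}
{\rm(a)} There exists $a\in(0,1]$ such that $\pr(R>2a)\ge a$ for all $R\in\mA$. In particular, $2a^2\le\E R\le p_n(R)\le c/\la$.

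{\rm(b)} There is a countable set $\mA_0\subset\mA$ such that each $R\in\mA$ admits $R_j\in\mA_0$ with $\E R_j\to\E R$, $\mu(R_j)\to\mu(R)$, and $\E f(z-R_j)\to\E f(z-R)$ for all $f\in\mF$ and $z\ge0$.
\end{lemma}

\begin{proof}
(a) For $R\in\mA$, we have $\kappa/\la<2a\E(\theta+\eta Y)+\E[(\theta+\eta Y)Y;R>2a]$. Because $(\theta+\eta Y)Y$ is integrable, this is incompatible with $\pr(R>2a)<a$ when $a$ is small.

(b) Let $\mA_0$ consist of the functions $y\wedge s(y)$ in $\mA$, in which $s$ is a step function with finitely many rational values and breakpoints. The simple function $j\wedge(\lfloor jR\rfloor/j)$ agrees with such a step function $s_j$ outside a set of $F_Y$-measure $1/j$. Then, $R_j=y\wedge s_j$ tends to $R$ in probability, and $\pr(R_j>R)\to0$. The limits follow by dominated convergence, because $u\mapsto f(z-u)$ is bounded and left-continuous on $\mathbb R_+$. In particular, $R_j\in\mA$ for large $j$.
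\end{proof}

By (a), the surplus under a rule is well defined between claims by separation of variables. By (b), the extrema over $\mA$ below are Borel in $z$, and taking the first suitable member of $\mA_0$ gives Borel near-optimizers.

\subsection{Diffusion approximation}

The maximum of $\mu(R)-\frac\rho2\E R^2$ over all retention functions decreases continuously from $c/\la-\E Y$ to $-\kappa/\la$ as $\rho$ runs over $(0,\infty)$. Let $\rho_D$ be its zero. The corresponding pointwise maximizer is
\[
R_D(y)=\frac{\theta+\eta y}{\rho_D+\eta}\wedge y,
\]
and strong concavity of the integrand gives
\begin{equation}\label{eq:RD}
\mu(R_D)=\frac{\rho_D}2\E R_D^2>0,\qquad \frac{\rho_D}2\E R^2-\mu(R)\ge\frac{\rho_D}2\E(R-R_D)^2 .
\end{equation}
This is the optimal retention for the diffusion approximation; see \cite{HLY} and \cite[Theorem 2.3]{ALMY}. We use only \eqref{eq:RD} and the formula for $R_D$. The function $\psi_{D,n}$ is $\psi_n^\pi$ for the constant rule $R_z\equiv R_D$.

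\subsection{Scale functions}

An infimum over $\mA$ need not be attained, so we allow some slack in the premium. A \emph{relaxed rule} is a rule together with a Borel function $p_z$ such that $0\le p_z-\E R_z\le(1+c/\la)\eps$. Every rule is a relaxed rule with $p_z=p_n(R_z)$. In this section, we fix a relaxed rule and write
\[
\mL f(z)=p_zf'(z)+\E f(z-R_z)-f(z).
\]
No constant depends on the relaxed rule or on $\eps\in(0,1]$.

For $y\ge0$, let $W_y$ vanish on $(-\infty,y)$, with $W_y(y)=1$ and $\mL W_y=0$ on $[y,\infty)$. That is,
\begin{equation}\label{eq:volt}
p_zW_y'(z)=\pr(R_z>z-y)+\int_0^{z-y}W_y'(z-u)\,\pr(R_z>u)\,du,\qquad z\ge y .
\end{equation}
This Volterra equation has a unique locally bounded solution, which is nonnegative and jointly Borel. We call $W_0$ the \emph{scale function}, and we put $V(y)=W_y(\infty)$. Any statement about $W_0$ applies to $W_y$ after a shift.

\begin{lemma}\label{lem:W}
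For each $B>0$, there exists $C_B$ such that
\begin{equation}\label{eq:harnack}
W_0(z)-W_0(z-B)\le C_B\big(W_0(z)-W_0(z-a)\big),\qquad z\ge0 .
\end{equation}
Moreover, $e^{-C\eps z}\lesssim W_0'(z)\lesssim1$. Hence, $w(z)\lesssim W_0(z)\lesssim1+z$ and $V\gtrsim\eps^{-1}$.
\end{lemma}

\begin{proof}
Let $g=W_0'$, with $g=0$ on $(-\infty,0)$, and let $I(z)=W_0(z)-W_0(z-a)$. By Lemma \ref{lem:A}, $g(t)\gtrsim W_0(t)-W_0(t-2a)$. Integration over $[z-a,z]$ gives $I(z)\gtrsim I(z-a)$ for $z\ge a$, and this is trivial for $z<a$. Inequality \eqref{eq:harnack} follows. Because $I\ge1$ on $[0,a)$, we also get $g\ge c_B>0$ on $[0,B]$.

Let $\xi_0=z,\xi_1,\dots$ be the decreasing Markov chain whose step from $t\ge0$ has density $\pr(R_t>u)/\E R_t$, stopped when it becomes negative. This density is at most $S_Y(u)/(2a^2)$, so a step exceeds $a^2$ with probability at least $1/2$. Thus, the mean number of visits to an interval of length $a^2$ in $\mathbb R_+$ is at most $2$. For nonincreasing $h\ge0$ and $y\ge0$, it follows that
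\begin{equation}\label{eq:occ}
\E\sum_jh(\xi_j-y)\one_{\{\xi_j\ge y\}}\lesssim h(0)+\int_0^\infty h(u)\,du .
\end{equation}
Equation \eqref{eq:volt} reads
\begin{equation}\label{eq:chain}
g(z)=\frac{\pr(R_z>z)}{p_z}+\frac{\E R_z}{p_z}\,\E g(\xi_1),\qquad e^{-C\eps}\le\frac{\E R_z}{p_z}\le1 .
\end{equation}
By iterating it and using \eqref{eq:occ} with $h=S_Y$, we obtain $g\lesssim1$.

For the lower bound, let $\tau=\min\{j:\xi_j\le B\}$. By \eqref{eq:occ}, $\E\tau\lesssim1+z$ and $\pr(\xi_\tau<0)\lesssim\Pi(B)+\int_B^\infty\Pi$. Because $\E Y^2<\infty$, we can fix $B$ so that this probability is at most $1/4$. By Markov's inequality, the event $\{\xi_\tau\ge0,\ \tau\le C(1+z)\}$ then has probability at least $1/2$ for a suitable $C$. Finally, \eqref{eq:chain} gives $g(z)\ge\E[e^{-C\eps\tau}g(\xi_\tau)]$, which proves the lower bound.
\end{proof}

Every $f\in\mF$ satisfies the variation-of-constants formula
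\begin{equation}\label{eq:voc}
f(z)=f(0)W_0(z)+\int_0^zW_y(z)\frac{\mL f(y)}{p_y}\,dy,
\end{equation}
because both sides have the same value at $0$ and the same image under $\mL$. Therefore, for $0\le z\le T$,
\begin{equation}\label{eq:GT}
f(T)\frac{W_0(z)}{W_0(T)}-f(z)=\int_0^TG_T(z,y)\mL f(y)\,dy,\qquad
G_T(z,y)=\frac{W_y(T)}{p_y}\bigg[\frac{W_0(z)}{W_0(T)}-\frac{W_y(z)}{W_y(T)}\bigg].
\end{equation}
By optional stopping, $W_y(z)/W_y(T)$ is the probability that the Markov process with generator $\mL$, started at $z$, reaches $T$ before going below $y$. The bracket is, thus, the probability of going below $y$ and then reaching $T$ without going below $0$. By the strong Markov property,
\begin{equation}\label{eq:GTb}
0\le G_T(z,y)\lesssim W_y(T)\,W_0(y)/W_0(T).
\end{equation}
We call the relaxed rule \emph{proper} if $V(0)<\infty$, and then we put $\phi=W_0/V(0)$ and $G=\lim_{T\to\infty}G_T$. For a proper rule $\pi$, we write $\phi_n^\pi$ for $\phi$.

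\begin{lemma}\label{lem:G}
Suppose the relaxed rule is proper.

{\rm(a)} $V$ is finite almost everywhere, and
\[
\int_y^{y+a}V(t)\,dt\lesssim\frac{V(0)-W_0(y)}{W_0(y)-W_0(y-a)},\qquad V(y)\lesssim1+\int_0^\infty V(y+u)S_Y(u)\,du .
\]

{\rm(b)} $0\le G(z,y)\lesssim\eps V(y)w(y)$. If $f\in\mF$, $f(\infty)=1$, and one of the integrals $\int V(\mL f)^\pm$ is finite, then $\phi(z)-f(z)=\int_0^\infty G(z,y)\mL f(y)\,dy$.

{\rm(c)} If $\phi\ge c_0\eps w$, then $G(0,y)+G(\eps^{-1},y)\gtrsim c_0w(y)$ for almost every $y$.
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:voc} to $f=(W_0-W_0(y))^+$, and let $z\to\infty$. Here, $\mL f=0$ below $y$, and $\mL f(t)=\E(W_0(y)-W_0(t-R_t))^+$ for $t>y$. The latter is at least $a(W_0(y)-W_0(y-a))$ on $(y,y+a)$. For the second inequality, apply \eqref{eq:voc}, shifted to start at $y$, to $\one_{[y,\infty)}$.

(b) By Lemma \ref{lem:W}, $\phi\lesssim\eps w$, so \eqref{eq:GTb} gives the bound. For the identity, let $z\to\infty$ in \eqref{eq:voc}, using monotone convergence for $(\mL f)^\pm$ separately, and eliminate $f(0)$.

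(c) For $y>z$, we have $G(z,y)=V(y)\phi(z)/p_y\gtrsim c_0w(z)$. It remains to treat $z=\eps^{-1}$ and $y_0\le y\le z$, for a constant $y_0$ of our choice. Let $T=2z$ and $P=W_y(z)/W_y(T)$. By Lemma \ref{lem:W}, $1-P\ge2c_1$ for a constant $c_1>0$. For $f=(\phi-\phi(y/2))\one_{[y,\infty)}$ and $t\ge y$,
\[
\mL f(t)=\E\big[\phi(y/2)-\phi(t-R_t);\,t-R_t<y\big]\le\phi(y/2)S_Y(t-y/2).
\]
Apply \eqref{eq:GT} on $[y,T]$. By \eqref{eq:GTb} and Lemma \ref{lem:W}, the kernel at $t$ is $\lesssim1+t-y$. Thus,
\[
f(T)P-f(z)\le C\phi(y/2)\int_0^\infty(1+u)S_Y(u+y/2)\,du\le c_1\phi(y/2)
\]
if $y_0$ is large. Also, $G(T,y)\ge0$ implies $\phi(T)P\ge W_y(z)/V(y)$. Together, these give $\phi(z)-W_y(z)/V(y)\ge c_1\phi(y/2)$, so $G(z,y)\gtrsim V(y)\phi(y/2)\gtrsim c_0w(y)$.
\end{proof}

\subsection{Reduction and comparison theorems}

Following \cite{S2002,HV}, we solve the HJB equation forward. For $1\le n\le\infty$, let $W_n^*\in\mF$ solve
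\begin{equation}\label{eq:HJB}
W'(z)=\inf_{R\in\mA}\frac{W(z)-\E W(z-R)}{p_n(R)},\qquad W(0)=1 .
\end{equation}
The right side is Lipschitz in the supremum norm on $[0,z]$, and it is nonnegative for nondecreasing $W$. So, Picard iteration gives a unique solution, which is nondecreasing. We define its derivative at every $z\ge0$ by \eqref{eq:HJB}; then, $\sup_R\mL_n^RW_n^*=0$. The derivative is positive because it is $\gtrsim W_n^*(z)-W_n^*(z-2a)$.

For $n<\infty$ and $0<\delta\le\eps$, we can, therefore, choose a rule such that
\begin{equation}\label{eq:rep}
p_z:=\frac{W_n^*(z)-\E W_n^*(z-R_z)}{(W_n^*)'(z)}\in\big[p_n(R_z),\,p_n(R_z)+\delta\big].
\end{equation}
Then, $W_n^*$ is the scale function of the relaxed rule $(R_z,p_z)$.

\begin{lemma}\label{lem:V}
We have $V\lesssim\eps^{-1}$, $G(z,y)\lesssim w(y)$, and $\phi\asymp\eps w$ for the relaxed rules in \eqref{eq:rep}, and for every rule with $R_z=R_D$ for all $z\ge\eps^{-1}$.
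\end{lemma}

\begin{proof}
By Lemmas \ref{lem:W} and \ref{lem:G}(b), it suffices to bound $V$. In the first case, fix $B$ such that $R(y)=y\wedge B$ is in $\mA$. Because $\mL_n^RW_0\le0$, identity \eqref{eq:J} gives
\[
\eps\mu(R)\big(V(0)-W_0(y)\big)\le J_RW_0(y)\le B\big(W_0(y)-W_0(y-B)\big).
\]
So, the relaxed rule is proper. Now \eqref{eq:harnack} and Lemma \ref{lem:G}(a) give first $\int_y^{y+a}V\lesssim\eps^{-1}$ for all $y$, and then $V\lesssim\eps^{-1}$.

In the second case, let $t=y\vee\eps^{-1}$. By \eqref{eq:J} and Lemma \ref{lem:W}, $\eps\mu(R_D)(V(y)-W_y(t))\le J_{R_D}W_y(t)\lesssim\int_0^\infty(1+u)S_Y(u)\,du$, and $W_y(t)\lesssim\eps^{-1}$.
\end{proof}

Define $\phi_n=W_n^*/W_n^*(\infty)$, $\beta=\alpha/(1-\alpha)$, and
\[
\mT f(x,m)=f\big(\sqrt n(x-\alpha m)\big)\,f\big(\sqrt n(1-\alpha)m\big)^\beta .
\]
Without control, formulas of the following type are known from the theory of draw-down times and from the tax identity; see Li et al.\ \cite{LVZ} and Albrecher and Hipp \cite{AH}.

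\begin{theorem}[Reduction]\label{thm:red}
On $\mD$, we have $\psi_n=1-\mT\phi_n$, and $\psi_n^\pi=1-\mT\phi_n^\pi$ for every proper rule $\pi$. Moreover, $\phi_n^\pi\le\phi_n$ and
\begin{equation}\label{eq:transfer}
\sup_z(\phi_n-\phi_n^\pi)\le\sup_{\mD}(\psi_n^\pi-\psi_n)\le\frac1{1-\alpha}\sup_z(\phi_n-\phi_n^\pi).
\end{equation}
\end{theorem}

\begin{proof}
Measure time in units of $1/(n\la)$, fix an admissible strategy, and let $f$ be $\phi_n$ or $\phi_n^\pi$. Between claims, $Z$ has speed $p_n(R_t)$ while $X<M$. While $X=M$, it has speed $(1-\alpha)p_n(R_t)$, and $\mT f=f(Z)^{1/(1-\alpha)}$. In both cases, $\mT f(X,M)$ grows at the rate $p_n(R_t)f'(Z)f(\sqrt n(1-\alpha)M)^\beta$. The chain rule applies because the speed is bounded below. Thus,
\[
\mT f(X_{t\wedge\tau_\alpha},M_{t\wedge\tau_\alpha})-\int_0^{t\wedge\tau_\alpha}f\big(\sqrt n(1-\alpha)M_s\big)^\beta\,\mL_n^{R_s}f(Z_s)\,ds
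\]
is a martingale. Retained claims larger than $2a$ arrive with intensity in $[a,1]$. So, whenever $Z_t\le B$, the conditional probability of drawdown is bounded below by a positive constant that depends on $B$. By L\'evy's zero-one law, $Z_j\to\infty$ along the integers on $\{\tau_\alpha=\infty\}$. Hence, the first term of the martingale tends to $\one_{\{\tau_\alpha=\infty\}}$ along the integers. Bounded convergence gives $1-\psi_n\le\mT\phi_n$ and $1-\psi_n^\pi=\mT\phi_n^\pi$. The case $\alpha=0$ shows $\phi_n^\pi\le\phi_n$.

Next, let $\pi=(R_z)$ be as in \eqref{eq:rep}, and let $W$ be its scale function as an ordinary rule. For the relaxed rule, $0\le\mL W\le\delta W'$. By \eqref{eq:voc} and Lemma \ref{lem:V}, $W_n^*\le W\le W_n^*+C\delta\eps^{-1}W$. So, $\pi$ is proper for small $\delta$, and $\phi_n^\pi\to\phi_n$ as $\delta\to0$. This proves $\psi_n=1-\mT\phi_n$.

The first inequality in \eqref{eq:transfer} follows by letting $m\to\infty$ with $x-\alpha m$ fixed. The second follows from $x-\alpha m\le(1-\alpha)m$, the monotonicity of $\phi_n^\pi$, and the inequality $t(u^\beta-t^\beta)\le\beta(u-t)$ for $0<t\le u\le1$.
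\end{proof}

The next theorem does not need exact sub- or supersolutions; it only needs a small weighted residual.

\begin{theorem}[Comparison]\label{thm:comp}
Let $f\in\mF$ be nondecreasing with $f(\infty)=1$, and let $\pi$ be a rule with $R_z=R_D$ for $z\ge\eps^{-1}$. Then, on $\mathbb R_+$,
\[
\phi_n-f\lesssim\int_0^\infty w(y)\Big(\sup_{R\in\mA}\mL_n^Rf(y)\Big)^+dy,\qquad
f-\phi_n^\pi\lesssim\int_0^\infty w(y)\big(\mL_n^{R_y}f(y)\big)^-dy .
\]
\end{theorem}

\begin{proof}
Apply Lemmas \ref{lem:G}(b) and \ref{lem:V}. For the first inequality, use the relaxed rule \eqref{eq:rep}, for which $\mL f\le\sup_R\mL_n^Rf+\delta f'$. Because $\int wf'\le\eps^{-1}$, the last term disappears as $\delta\to0$.
\end{proof}

\subsection{Outline of the argument}

The remaining steps are the following.
\begin{enumerate}
\item In Section \ref{sec:layer}, we show that $W_\infty^*$ is asymptotically linear and normalize it to a function $v$ of limiting slope $1$. For continuous claims, $\phi_n$ is exactly proportional to $v$ on an initial interval.
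\item In Section \ref{sec:bounds}, we apply Theorem \ref{thm:comp} to concave functions of $v$.
\item In Section \ref{sec:howard}, we show that policy improvement contracts uniformly in $n$.
\item In Sections \ref{sec:const} and \ref{sec:main}, we estimate the loss under constant retention and under our strategies, respectively.
\end{enumerate}

\section{The boundary layer}\label{sec:layer}

In this section and in Section \ref{sec:bounds}, we assume one of two tail conditions.
\begin{itemize}
\item[(E)] $\E e^{tY}<\infty$ for some $t>0$. Put $\chi(z)=e^{-\gamma z}$ and $r=4$. Here, $\gamma>0$ is a small constant, which we decrease finitely many times without comment.
\item[(P)] $S_Y(y)\lesssim(1+y)^{-\nu}$ for some $\nu>3$. Put $\chi(z)=(1+z)^{2-\nu}$, and fix $r\in(3,4]$ with $2+\frac{2(\nu-2)}{\nu-1}<r<\nu$.
\end{itemize}
In both cases, we may replace $\chi(z/2)$ by $\chi(z)$ in upper bounds. Also, $\E Y^r<\infty$, $\chi$ is integrable, and
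\begin{equation}\label{eq:chi}
\E[(1+Y)^j;Y>z]\lesssim(1+z)^{j-2}\chi(z)\quad(j=2,3),\qquad\int_0^\infty w\chi\lesssim\eps^{r-4}.
\end{equation}
The last bound follows from $w(z)\le(1+z)^{r-3}\eps^{r-4}$.

\subsection{The layer equation}

Let $W^D$ be the scale function of the constant relaxed rule $(R_D,\E R_D)$.

\begin{lemma}\label{lem:slope}
If $W$ is $W_\infty^*$ or $W^D$, then $W'\asymp1$, the limit $W'(\infty)$ exists, and $|W'-W'(\infty)|\lesssim\chi$.
\end{lemma}

\begin{proof}
As in \eqref{eq:rep}, for each $\delta\in(0,1]$, $W$ is the scale function of a relaxed rule with $0\le p_z-\E R_z\le\delta e^{-z}$. Lemma \ref{lem:W} with $\eps=\delta\to0$ gives $g:=W'\asymp1$.

Now take $\delta=1$, put $g=0$ on $(-\infty,0)$, and use the chain from the proof of that lemma. By \eqref{eq:chain}, $|g(z)-\E g(\xi_1)|\lesssim S_Y(z)+e^{-z}$. For $z\ge y\ge0$, let $\tau=\min\{j:\xi_j<y\}$. By \eqref{eq:occ},
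\[
|g(z)-\E g(\xi_\tau)|\lesssim\chi(y).
\]
If $k_t$ is the density of the step from $t$, then $y-\xi_\tau$ has density $h(u)=\E\sum_{j<\tau}k_{\xi_j}(\xi_j-y+u)$. It is nonincreasing, and \eqref{eq:occ} bounds it by the integrable function $\bar h=C(S_Y+\Pi)$. Choose $0<u_0<u_1$ such that $\bar h$ has mass at most $1/2$ outside $[u_0,u_1]$. Then, $h\ge1/(2u_1)$ on $[0,u_0]$. So, the values of $\xi_\tau$ for any two starting points can be coupled to agree with probability at least $c_1=u_0/(2u_1)$.

For real $y$, let $\omega(y)=\sup_{z,z'\ge y}|g(z)-g(z')|$, a bounded nonincreasing function. The coupling gives, for all $B>0$ and $y\ge0$,
\[
\omega(y)\le(1-c_1)\,\omega(y-B)+2\int_B^\infty\omega(y-u)\bar h(u)\,du+C\chi(y).
\]
Write the first two terms as $\int\omega(y-u)\,\sigma(du)$, and fix $B$ so large that $\sigma$ has total mass $\varrho<1$. Because $\sigma((u,\infty))\lesssim\chi(u)$, the range $u>y$ can be absorbed into the last term. Iteration gives
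\[
\omega(y)\lesssim\sum_{j\ge0}\int_{[0,y]}\chi(y-u)\,\sigma^{*j}(du).
\]
Under (E), choose $\gamma$ with $\int e^{\gamma u}\sigma(du)<1$; the sum is then $\lesssim\chi(y)$. Under (P), the term with index $j\ge1$ is at most
\[
\varrho^j\chi(y/2)+j\varrho^{j-1}\sigma\big((y/(2j),\infty)\big)\lesssim j^{\nu-1}\varrho^{j-1}\chi(y),
\]
which is summable. In both cases, $\omega\lesssim\chi$.
\end{proof}

Let $v$ and $v_D$ be $W_\infty^*$ and $W^D$ divided by their limiting slopes. Neither depends on $n$ or $\alpha$, and
\begin{equation}\label{eq:v}
\sup_{R\in\mA}\mL_\infty^Rv=0,\qquad\mL_\infty^{R_D}v_D=0,\qquad|v'-1|+|v_D'-1|\lesssim\chi .
\end{equation}
Both functions equal $z+\mO(1)$, and $d_0=\lim_{z\to\infty}(v(z)-v_D(z))$ exists. We measure the cost of using $R_D$ beyond the level $L$ by
\[
\Lambda(L)=\int_L^\infty(1+z)\,\big|\mL_\infty^{R_D}v(z)\big|\,dz .
\]

\begin{lemma}\label{lem:Lambda}
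$\Lambda(L)\lesssim(1+L)\chi(L)$. If $Y$ is exponential with mean $b$, then $\Lambda(L)\lesssim(1+L)e^{-L/b}$.
\end{lemma}

\begin{proof}
Because $\mL_\infty^{R_D}v\le0$, identity \eqref{eq:J} and dominated convergence give
\begin{equation}\label{eq:tailint}
\int_y^\infty\big|\mL_\infty^{R_D}v\big|=\int_0^\infty\big(v(y)-v(y-u)-u\big)\pr(R_D>u)\,du .
\end{equation}
The first factor of the integrand is $\lesssim u\chi(y)$ for $u\le y/2$, and it is $\lesssim1+u$ always. So, \eqref{eq:tailint} is $\lesssim\chi(y)$, and integration by parts proves the first claim.

Let $Y$ be exponential. We first show that $v$ is concave on $\mathbb R_+$. Because $v$ is nondecreasing on $\mathbb R$ and Lipschitz on $\mathbb R_+$, \eqref{eq:HJB} gives $v'(z+h)-v'(z)\lesssim h$ for $h>0$. Fix $z\ge0$ and $h\in(0,1]$, and let $f(t)=v(t)-tv'(z)$ for real $t$. Then, $f(z+h)-f(z)\lesssim h^2$ and $\mL_\infty^Rv(z)=\E f(z-R)-f(z)$.

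For $R\in\mA$, let $\tilde R(y)=y$ for $y\le h$ and $\tilde R(y)=h+R(y-h)$ for $y>h$. By the lack of memory, $\mu(\tilde R)\ge\mu(R)$ and
\[
\E f(z+h-\tilde R)-f(z)=e^{-h/b}\mL_\infty^Rv(z)+\mO(h^2).
\]
Therefore,
\[
0\ge\mL_\infty^{\tilde R}v(z+h)\ge\E\tilde R\,\big(v'(z+h)-v'(z)\big)+e^{-h/b}\mL_\infty^Rv(z)-Ch^2 .
\]
By letting $\mL_\infty^Rv(z)\to0$, we obtain $v'(z+h)-v'(z)\lesssim h^2$, uniformly in $z$. Subdividing an interval shows that $v'$ is nonincreasing.

Hence, $H(u)=f(z-u)-f(z)$ is nonpositive and nonincreasing on $[0,z]$, and $H(u)\le H(z)+(u-z)v'(z)$ for $u>z$. For $z\ge2a$, Lemma \ref{lem:A}(a) gives
\[
0=\sup_R\E H(R)\le aH(2a)+v'(z)\Pi(z)\le-a^2\big(v'(z-a)-v'(z)\big)+Ce^{-z/b}.
\]
By summation, $0\le v'(z)-1\lesssim e^{-z/b}$. So, $v(y)-v(y-u)-u\lesssim e^{-(y-u)/b}$ for all $u\ge0$. Finally, $\E e^{R_D/b}<\infty$ because $\eta/(\rho_D+\eta)<1$. Thus, \eqref{eq:tailint} is $\lesssim e^{-y/b}$, and the second claim follows.
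\end{proof}

\subsection{Relationship between $v$ and $\phi_n$}

For large $n$, define $K_n>0$ by
\[
\Pi(K_n)=\frac{\kappa}{\la\sqrt n}.
\]

\begin{lemma}\label{lem:exact}
If $F_Y$ is continuous, then there is a constant $C_0$ such that $\sup_R\mL_n^Rv=0$ on $[0,K_n-C_0]$. In particular, $\phi_n$ is proportional to $v$ on this interval.
\end{lemma}

\begin{proof}
Fix $z\ge0$ and $R\in\mA$. Let $K=v(z)/v'(z)$ and $R^\circ(y)=y\one_{\{y>K\}}$. Then, $\mu(R^\circ)\ge-\kappa/\la$, and $\mL_\infty^{R^\circ}v(z)\ge v'(z)\Pi(K)$ because $v\ge0$.

Lyapunov's theorem states that the range of a finite atomless $\mathbb R^2$-valued measure is convex. For $\vartheta\in(0,1)$, it gives a Borel set such that replacing $R$ by $R^\circ$ on that set moves both $\mu(R)$ and $\mL_\infty^Rv(z)$ the fraction $\vartheta$ of the way to their values at $R^\circ$. The new retention function is in $\mA$ if $\vartheta/(1-\vartheta)<\la\mu(R)/\kappa$. So, \eqref{eq:v} implies
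\[
\mL_\infty^Rv(z)\le-\frac\la\kappa\,\mu(R)\,v'(z)\,\Pi(K).
\]
Hence, $\mL_n^Rv(z)=\mL_\infty^Rv(z)+\eps\mu(R)v'(z)\le0$ if $K\le K_n$. By \eqref{eq:v} and $v'\asymp1$, we have $K\le z+C_0$. On the other hand, $\sup_R\mL_n^Rv\ge\sup_R\mL_\infty^Rv=0$. The last statement follows from uniqueness for \eqref{eq:HJB}.
\end{proof}

\section{Improving on the diffusion strategy}\label{sec:improve}

\subsection{Bounds for $\phi_n$}\label{sec:bounds}

\begin{defin}\label{def:layer}
For $0\le L\le\sqrt n$, a \emph{layer rule} $\pi_L$ is a rule such that $R_z=R_D$ for $z\ge L$ and $\mL_\infty^{R_z}v(z)\ge-1/n$ for $z<L$.
\end{defin}

Below $L$, a layer rule uses a maximizer in the first equation of \eqref{eq:v}; the tolerance $1/n$ is there only because the supremum might not be attained. The rule $\pi_0$ is the diffusion strategy, and we write $\phi_{D,n}=\phi_n^{\pi_0}$.

Define the skewness-corrected adjustment coefficient, as in \cite{Sieg} and \cite[Lemma 3.2]{ALMY}, by
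\[
\hat\rho=\rho_D-\eps\rho_1,\qquad\rho_1=\frac{\rho_D^2\,\E R_D^3}{3\,\E R_D^2},
\]
and put $s=\eps\hat\rho$. We take $n$ so large that $\hat\rho\ge\rho_D/2$.

\begin{lemma}\label{lem:res}
Let $u$ be $v$ or $v_D$. There is a function $\mE\ge0$ with $\int_0^\infty w\mE\lesssim\eps^{r-2}$ such that
\[
\mL_n^R(1-e^{-su})-se^{-su}\mL_\infty^Ru
\]
is at most $\mE$ for every $R\in\mA$, and is at least $-\mE$ for $R=R_D$.
\end{lemma}

\begin{proof}
Let $I=u(z)-u(z-R)$, so that $0\le I\lesssim1+Y$. Let $Q(t)=e^t-1-t-t^2/2-t^3/6$ and
\[
\Delta(R)=\frac{\hat\rho}2\E R^2+\frac{\eps\hat\rho^2}6\E R^3-\mu(R).
\]
At $z$, the expression in the lemma equals
\begin{equation}\label{eq:three}
-\eps se^{-su}\Delta(R)+se^{-su}\Big[\eps\mu(R)(u'-1)-\frac s2\E(I^2-R^2)-\frac{s^2}6\E(I^3-R^3)\Big]-e^{-su}\E Q(sI).
\end{equation}
We bound the three terms uniformly in $R$.

\emph{First term.} Let $h(t)=\rho_D^2t^3/6-\rho_1t^2/2$, so that $\E h(R_D)=0$. Then,
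\[
\Delta(R)=\frac{\rho_D}2\E R^2-\mu(R)+\eps\E\big[h(R)-h(R_D)\big]+\mO(\eps^2).
\]
By \eqref{eq:RD}, $|\Delta(R_D)|\lesssim\eps^2$. Because $|R-R_D|\le Y$, we also have
\begin{align*}
\Delta(R)&\ge\E\Big[\frac{\rho_D}2(R-R_D)^2-C\eps(1+Y)^2|R-R_D|\Big]-C\eps^2\\
&\ge-C\,\E\min\big\{\eps^2(1+Y)^4,\,\eps(1+Y)^3\big\}\ge-C\eps^{r-2}.
\end{align*}
This suffices, because $\int w\,\eps se^{-su}\lesssim1$.

\emph{Second term.} On $\{Y\le z/2\}$, we have $|I-R|\lesssim Y\chi(z)$. Together with \eqref{eq:chi}, this gives $\E|I^j-R^j|\lesssim(1+z)^{j-2}\chi(z)$ for $j=2,3$. Because $\eps(1+z)e^{-su(z)}\lesssim1$, the second term is $\mO(\eps^2\chi(z))$. Its integral against $w$ is $\mO(\eps^{r-2})$ by \eqref{eq:chi}.

\emph{Third term.} For $t\ge0$, $0\le Q(t)\le(1\wedge t^4)e^t$. Put $\zeta=\eps(1+Y)$. Because $u(z-R)\gtrsim(z-Y)^+$,
\[
e^{-su(z)}Q(sI)\lesssim(1\wedge\zeta^4)\,e^{-\eps(z-Y)^+/C}.
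\]
The integral of the right side against $w$ is $\lesssim\eps^{-2}(1\wedge\zeta^4)(1+\zeta)\lesssim\eps^{-2}\zeta^r$, whose mean is $\mO(\eps^{r-2})$.
\end{proof}

Lemma \ref{lem:exact} suggests a test function that is linear in $v$ inside the layer and exponential in $v$ outside it. For $\ell\ge0$, define the continuously differentiable function
\[
U_\ell(t)=\frac{st}{1+s\ell}\quad(0\le t\le\ell),\qquad U_\ell(t)=1-\frac{e^{-s(t-\ell)}}{1+s\ell}\quad(t\ge\ell),
\]
and put $F_L(z)=U_{v(L)}(v(z))$. Differentiation shows $0\le-\partial_\ell U_\ell\le s^2\ell$, so
\begin{equation}\label{eq:FL}
|F_L-F_{L'}|\lesssim\eps^2(1+L+L')\,|L-L'| .
\end{equation}

\begin{proposition}\label{prop:bounds}
Let $0\le L\le\sqrt n$. The following hold uniformly on $\mathbb R_+$.

{\rm(a)} $F_L-\phi_n^{\pi_L}\lesssim\eps\Lambda(L)+\eps^2L+\eps^{r-2}$.

{\rm(b)} $\phi_n-F_L\lesssim\eps^2L+\eps^{r-2}$ if $L=0$, or if $F_Y$ is continuous and $L\le K_n-C_0$.

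{\rm(c)} $|\phi_{D,n}-(1-e^{-sv_D})|\lesssim\eps^{r-2}$.
\end{proposition}

\begin{proof}
We apply Theorem \ref{thm:comp}. Part (c) is immediate from Lemma \ref{lem:res}, with the upper bound on $\phi_{D,n}$ given by Lemmas \ref{lem:G}(b) and \ref{lem:V}. For (a) and (b), let $\ell=v(L)$, and note that $s\ell\lesssim1$.

For $z<L$, we have $\mL_n^RF_L=\frac s{1+s\ell}\mL_n^Rv$. In (b), this is nonpositive by Lemma \ref{lem:exact}. In (a), with $R=R_z$, it is at least $-s\eps^2$, which contributes $\mO(\eps^2L)$ to the weighted integral.

For $z\ge L$, write
\[
U_\ell(t)=1-\frac{e^{s\ell}}{1+s\ell}\,e^{-st}+\frac{e^{s(\ell-t)^+}-1-s(\ell-t)^+}{1+s\ell}.
\]
The last term affects $\mL_n^RF_L(z)$ only through jumps below $L$. Its contribution lies between $0$ and $C\eps^2\E[(1+Y)^2;Y>z-L]\lesssim\eps^2\chi(z-L)$. Because $w(z)\le L+w(z-L)$, the weighted integral of this bound is $\mO(\eps^2L+\eps^{r-2})$. Lemma \ref{lem:res} applies to the remaining terms. In (b), we use $\mL_\infty^Rv\le0$. In (a), the term $se^{-sv}\mL_\infty^{R_D}v$ contributes $\mO(\eps\Lambda(L))$.
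\end{proof}

By combining (a), part (b) with $L=0$, \eqref{eq:FL}, and \eqref{eq:transfer}, we obtain, on $\mD$,
\begin{equation}\label{eq:general}
0\le\psi_n^{\pi_L}-\psi_n\lesssim\eps\Lambda(L)+\eps^2L^2+\eps^{r-2}.
\end{equation}
Define
\begin{equation}\label{eq:Ln}
L_n=\frac{\ln n}{2\gamma}\quad\text{under (E)},\qquad L_n=n^{\frac1{2(\nu-1)}}\quad\text{under (P)}.
\end{equation}
By Lemma \ref{lem:Lambda} and the choice of $r$,
\begin{equation}\label{eq:balance}
\eps\Lambda(L_n)\lesssim\eps^2L_n^2,\qquad\eps^{r-2}=o(\eps^2L_n^2),\qquad\eps L_n^2\to0,\qquad K_n\lesssim L_n .
\end{equation}

\subsection{Policy improvement}\label{sec:howard}

In this section, we assume only $\E Y^2<\infty$. For a proper rule $\pi$, let
\[
A^\pi(z)=\sup_{R\in\mA}\mL_n^R\phi_n^\pi(z)\ge0 .
\]
An \emph{improvement} of $\pi$ is a rule $\pi'=(R_z')$ with $\mL_n^{R_z'}\phi_n^\pi(z)\ge A^\pi(z)/2$ for all $z$. One exists: keep $R_z$ where $A^\pi(z)=0$, and use Lemma \ref{lem:A}(b) elsewhere. Each step requires the linear equation \eqref{eq:volt} and a pointwise maximization. This is Howard's \cite{H} algorithm. The idea of bounding its progress by comparing occupation measures comes from discounted Markov decision problems; see Kakade and Langford \cite{KL} and Xiao \cite{X}. Here, there is no discounting, and Lemmas \ref{lem:G} and \ref{lem:V} supply the comparison.

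\begin{proposition}\label{prop:howard}
Let $\pi^0$ be a rule with $R_z=R_D$ for $z\ge\sqrt n$, and let $\pi^{k+1}$ be an improvement of $\pi^k$. All these rules are proper, and there exists $q\in(0,1)$ such that, for all $n\ge1$ and $k\ge0$,
\[
\sup_\mD\big(\psi_n^{\pi^k}-\psi_n\big)\lesssim q^k\sup_\mD\big(\psi_n^{\pi^0}-\psi_n\big).
\]
\end{proposition}

\begin{proof}
Let $\pi'$ improve a proper rule $\pi$, and let $W_0$ and $G$ belong to $\pi'$. By \eqref{eq:voc}, $1\ge\phi_n^\pi\ge\phi_n^\pi(0)W_0$, so $\pi'$ is proper. By Lemma \ref{lem:G}(b),
\begin{equation}\label{eq:gain}
\phi_n^{\pi'}(z)-\phi_n^\pi(z)\ge\frac12\int_0^\infty G(z,y)A^\pi(y)\,dy\ge0 .
\end{equation}
Hence, $\phi_n^{\pi^k}\ge\phi_n^{\pi^0}\gtrsim\eps w$ for all $k$, by Lemma \ref{lem:V}. Put
\[
e_k=\phi_n-\phi_n^{\pi^k}\ge0,\qquad E_k=e_k(0)+e_k(\eps^{-1}),\qquad I_k=\int_0^\infty wA^{\pi^k}.
\]
Theorem \ref{thm:comp} gives $\sup e_k\le CI_k$. Inequality \eqref{eq:gain} and Lemma \ref{lem:G}(c) give $I_k\le C(E_k-E_{k+1})$. Here, $C\ge1$ does not depend on $n$ or $k$. Therefore,
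\[
E_k\le2\sup e_k\le2C^2(E_k-E_{k+1}).
\]
So, $E_{k+1}\le qE_k$ with $q=1-1/(2C^2)$, and $\sup e_k\le C^2E_k\le2C^2q^k\sup e_0$. Now apply \eqref{eq:transfer}.
\end{proof}

\subsection{The loss under constant retention}\label{sec:const}

We first show that dependence on the surplus is necessary for any improvement of the rate in \eqref{eq:old}, even if the constant retention is allowed to depend on $n$.

\begin{proposition}\label{prop:const}
Assume only $\E Y^2<\infty$. For all $n\ge1$ and all constant rules $\pi\equiv R\in\mA$,
\[
\sup_\mD(\psi_n^\pi-\psi_n)\gtrsim n^{-1/2}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:J}, $\pi$ is proper, and $\phi=\phi_n^\pi$ satisfies $\phi(0)=\eps\mu(R)/p_n(R)$. By \eqref{eq:transfer}, it suffices to show $\phi_n(0)-\phi(0)\gtrsim\eps$. Because $\phi_n(0)\gtrsim\eps$, we may assume $\phi(0)\ge\phi_n(0)/2$, and then $\mu(R)\gtrsim1$.

For $0<\delta\le2a$, let $R^z$ equal $z$ on $B_z=\{z<R\le z+\delta\}$ and equal $R$ elsewhere. Because $\mu(R)-\mu(R^z)\le\delta\E(\theta+\eta Y)$, we have $R^z\in\mA$ when $\delta$ is a small constant. By Lemma \ref{lem:W}, $\phi'\lesssim\phi(0)$, so
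\[
A^\pi(z)\ge\mL_n^{R^z}\phi(z)-\mL_n^R\phi(z)\ge\phi(0)\big(\pr(B_z)-C\delta\,\E[1+Y;B_z]\big).
\]
Because $\int_0^\infty\one_{B_z}dz=R\wedge\delta$, we get $\int A^\pi\ge\phi(0)(a\delta-C\delta^2)\gtrsim\eps$ for small $\delta$. For an improvement $\pi'$ of $\pi$, we have $G(0,y)=V(y)\phi_n^{\pi'}(0)/p_y\gtrsim1$. Now use \eqref{eq:gain} at $z=0$.
\end{proof}

Next, we expand the loss of the diffusion strategy. For $(x,m)\in\mD$ with $x>\alpha m$, define
\[
\Phi(x,m)=\frac{d}{dt}\bigg|_{t=0}\Big(1-e^{-\rho_D(x-\alpha m+t)}\Big)\Big(1-e^{-\rho_D((1-\alpha)m+t)}\Big)^\beta>0 .
\]

\begin{theorem}\label{thm:second}
Let $F_Y$ be continuous. Assume either {\rm(E)} with $S_Y(y)\gtrsim e^{-t'y}$ for some $t'$, or {\rm(P)} with $S_Y(y)\gtrsim(1+y)^{-\nu}$. Fix $(x,m)\in\mD$ with $x>\alpha m$. Then, $d_0>0$ and, as $n\to\infty$,
\[
\psi_{D,n}(x,m)-\psi_n(x,m)=\Phi(x,m)\Big(\frac{d_0}{\sqrt n}-\frac{\rho_D\Gamma_n}{2n}\Big),\qquad(1-o(1))K_n^2\le\Gamma_n=\mO(K_n^2).
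\]
Thus, the second term has exact order $n^{-1}\ln^2n$ or $n^{-(\nu-2)/(\nu-1)}$, respectively. If $Y$ is exponential with mean $b$, then
\[
\psi_{D,n}(x,m)-\psi_n(x,m)=\Phi(x,m)\Big(\frac{d_0}{\sqrt n}-\frac{\rho_Db^2\ln^2n}{8n}\Big)+\mO\Big(\frac{\ln n}n\Big).
\]
\end{theorem}

\begin{proof}
In this proof, constants may depend on $(x,m)$. The tail bounds give $K_n\asymp L_n$. Let $t$ be $x-\alpha m$ or $(1-\alpha)m$, let $z=t/\eps$, and let $L\lesssim L_n$. By \eqref{eq:v}, $v(z)-v_D(z)=d_0+\mO(\eps^{r-3})$ and $e^{-sv(z)}=e^{-\rho_Dt}+\mO(\eps)$. Because $\eps L^2\lesssim1$, we have, for $\ell=v(L)$,
\[
\frac{e^{s\ell}}{1+s\ell}=1+\frac12\rho_D^2\eps^2L^2+\mO\big(\eps^2(1+L)\big).
\]
With Proposition \ref{prop:bounds}(c), these give
\[
F_L(z)-\phi_{D,n}(z)=\rho_De^{-\rho_Dt}\Big(\eps d_0-\frac{\rho_D}2\eps^2L^2\Big)+\mO(\eps^2L+\eps^{r-2}).
\]
Bound $\phi_n(z)$ from above by Proposition \ref{prop:bounds}(b) with $L=K_n-C_0$, and from below by part (a) with $L=L_n$. In particular, both $\phi_n(z)$ and $\phi_{D,n}(z)$ equal $1-e^{-\rho_Dt}+\mO(\eps)$. So, we may linearize $\psi_{D,n}-\psi_n=\mT\phi_n-\mT\phi_{D,n}$ with an error $\mO(\eps^2)$. The bounds on $\Gamma_n$ now follow from \eqref{eq:balance}. Because $\psi_{D,n}\ge\psi_n$ and $\Gamma_n>0$ for large $n$, we must have $d_0>0$.

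For exponential claims, $K_n=\frac b2\ln n+\mO(1)$. Use $L=K_n-C_0$ in both (a) and (b); by Lemma \ref{lem:Lambda}, $\eps\Lambda(L)\lesssim\eps^2L$.
\end{proof}

\subsection{Higher-order optimality in the $n$-scaled model}\label{sec:main}

We now state our main result. The case $k=0$ concerns the layer rule itself.

\begin{theorem}\label{thm:main}
Choose $L$ and $\delta_n$ from any row of the following table whose hypothesis holds, with $L_n$ as in \eqref{eq:Ln}.
\[
\begin{array}{lll}
\text{Claim distribution}&L&\delta_n\\[2pt]\hline
\text{exponential with mean }b\rule{0pt}{13pt}&\frac b2\ln n&n^{-1}\ln n\\[3pt]
\E e^{tY}<\infty\text{ for some }t>0\qquad&L_n\asymp\ln n&n^{-1}\ln^2n\\[3pt]
S_Y(y)=\mO(y^{-\nu}),\ \nu>3&L_n=n^{1/(2(\nu-1))}\qquad&n^{-(\nu-2)/(\nu-1)}\\[3pt]
\E Y^2<\infty&0&1
\end{array}
\]
Let $\pi^k$ be obtained from a layer rule $\pi_L$ by $k$ successive improvements. There exist $C$, $n_0$, and $q\in(0,1)$ such that, for all $n\ge n_0$, $k\ge0$, and $(x,m)\in\mD$,
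\[
0\le\psi_n^{\pi^k}(x,m)-\psi_n(x,m)\le C\,q^k\,\delta_n .
\]
In particular, for every claim distribution with finite variance and every $j>0$, the rule obtained after $\lceil j\ln n/\ln(1/q)\rceil$ improvements is $\mO(n^{-j})$-optimal, uniformly on $\mD$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:howard}, it suffices to treat $k=0$, for which the last row is trivial. The second and third rows follow from \eqref{eq:general} and \eqref{eq:balance}, because $\eps^2L_n^2\asymp\delta_n$. For the first row, let $L'=K_n-C_0=L+\mO(1)$, and write
\[
\phi_n-\phi_n^{\pi_L}=(\phi_n-F_{L'})+(F_{L'}-F_L)+(F_L-\phi_n^{\pi_L}).
\]
Each term is $\lesssim\eps^2L$: the first by Proposition \ref{prop:bounds}(b), the second by \eqref{eq:FL}, and the third by Proposition \ref{prop:bounds}(a) and Lemma \ref{lem:Lambda}. Inequality \eqref{eq:transfer} completes the proof.
\end{proof}

\begin{remark}
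With $L=0$, inequality \eqref{eq:general} gives \eqref{eq:old} under (E) or (P), with no condition on the residual claims $Y-d$. This proof does not rely on the results of \cite{ALMY}. The lower bound for $\psi_n$ in Proposition 4.2 of the arXiv version of that paper is obtained by replacing a general $R$ with $R(y)=y$ in an integral. The integrand there changes sign, and we were unable to justify that step. Our lower bound uses the net-profit condition instead, through Lemma \ref{lem:A}(a). \qed
\end{remark}

\begin{remark}
The layer rule can be explicit. Let $Y\equiv1$, so that $\mA$ is identified with an interval $(r_0,1]$, and suppose $r_0<1/2$. Put $\sigma=(e^{r_0}-1)/r_0$. Then, $W_\infty^*(z)=e^z$ on $[0,r_0]$ and $W_\infty^*(z)=1+\sigma z$ beyond. Indeed, this function lies on or below the line $1+\sigma z$ on $[r_0-1,\infty)$, and it touches the line at $0$ and on $[r_0,\infty)$, which verifies \eqref{eq:HJB}. Hence, $\Lambda(3/2)=0$. By \eqref{eq:general}, the rule that retains $1$ for $z\le r_0$, $z$ for $r_0<z\le1$, $1/2$ for $1<z<3/2$, and $R_D$ for $z\ge3/2$ is $\mO(n^{-1})$-optimal. \qed
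\end{remark}

\begin{thebibliography}{99}

\bibitem{ABC} Abeille, M., B. Bouchard, and L. Croissant (2021). Diffusive limit approximation of pure-jump optimal stochastic control problems. arXiv:2106.12848.

\bibitem{AH} Albrecher, H. and C. Hipp (2007). Lundberg's risk process with tax. \emph{Bl\"atter der DGVFM}, 28, 13--28.

\bibitem{ALMY} Azcue, P., X. Liang, N. Muler, and V. R. Young (2023). Optimal reinsurance to minimize the probability of drawdown under the mean-variance premium principle: asymptotic analysis. \emph{SIAM Journal on Financial Mathematics}, 14(1). Statement numbers refer to arXiv:2201.00481.

\bibitem{BG} Blanchet, J. and P. Glynn (2006). Complete corrected diffusion approximations for the maximum of a random walk. \emph{Annals of Applied Probability}, 16, 951--983.

\bibitem{CY} Cohen, A. and V. R. Young (2020). Rate of convergence of the probability of ruin in the Cram\'er-Lundberg model to its diffusion approximation. \emph{Insurance: Mathematics and Economics}, 93, 333--340.

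\bibitem{HLY} Han, X., Z. Liang, and V. R. Young (2020). Optimal reinsurance to minimize the probability of drawdown under the mean-variance premium principle. \emph{Scandinavian Actuarial Journal}, 2020(10), 879--903.

\bibitem{HV} Hipp, C. and M. Vogt (2003). Optimal dynamic XL reinsurance. \emph{ASTIN Bulletin}, 33, 193--207.

\bibitem{H} Howard, R. A. (1960). \emph{Dynamic Programming and Markov Processes}. MIT Press.

\bibitem{KL} Kakade, S. and J. Langford (2002). Approximately optimal approximate reinforcement learning. \emph{Proceedings of the 19th International Conference on Machine Learning}, 267--274.

\bibitem{LVZ} Li, B., N. L. Vu, and X. Zhou (2019). Exit problems for general draw-down times of spectrally negative L\'evy processes. \emph{Journal of Applied Probability}, 56, 441--457.

\bibitem{LLY} Liang, X., Z. Liang, and V. R. Young (2020). Optimal reinsurance under the mean-variance premium principle to minimize the probability of ruin. \emph{Insurance: Mathematics and Economics}, 92, 128--146.

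\bibitem{S2002} Schmidli, H. (2002). On minimizing the ruin probability by investment and reinsurance. \emph{Annals of Applied Probability}, 12, 890--907.

\bibitem{Sieg} Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Advances in Applied Probability}, 11, 701--719.

\bibitem{X} Xiao, L. (2022). On the convergence rates of policy gradient methods. arXiv:2201.07443.

\end{thebibliography}

\end{document}
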